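\documentclass[onecolumn,10pt,prl,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\1}{\mathbbm{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\zero}{\lvert0\rangle\!\langle0\rvert}
\newcommand{\head}[1]{\medskip\textbf{\textit{#1}}---}

\begin{document}

\title{An Elementary Derivation of the Work Costs of Thermodynamic Control with Quantum Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ji, Gour, and Wilde determined the work required to transform a quantum system under Gibbs-preserving control with coherent feedback from a quantum memory. Their three main theorems give the exact single-shot work of formation, the exact single-shot extractable work, and an asymptotic second law expressed by a conditional free energy. We give a short, self-contained proof of all three for arbitrary finite-dimensional systems and memories. It covers every error in $[0,1]$ in the single-shot regime and every fixed error in $(0,1)$ asymptotically. We first remove the batteries from the problem, after which one construction achieves all three costs and one pair of operator inequalities shows that they are optimal. The only tools beyond matrix algebra are Choi's theorem and Chebyshev's inequality.
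\end{abstract}

\maketitle

\head{Introduction}A controller that holds a record of a system can use it to reduce the work needed to transform that system. For a classical record, the saving is limited by the mutual information consumed~\cite{SU,PHS}. Ji, Gour, and Wilde~\cite{JGW} settled the case of a quantum record that is fed back coherently. Within a resource theory of such feedback, they expressed the single-shot work of formation and extractable work through two smoothed generalized mutual informations (GMIs). They also showed that the asymptotic cost of any state conversion is a difference of conditional free energies.

The derivation in Ref.~\cite{JGW} rests on a general theory of GMIs. For the single-shot formulas, it uses a covariance characterization of the free operations, a second expression for the smoothed max-GMI, and the behavior of both smoothed GMIs under free operations and added batteries. For the asymptotic achievability, it uses two equipartition theorems. The proofs of these ingredients are deferred to a companion paper~\cite{JGW2}, listed as in preparation in October 2026. The asymptotic converse further uses the monotonicity and additivity of R\'enyi GMIs~\cite{HT}, an inequality between R\'enyi divergences of nearby states~\cite{WW}, and a minimax theorem~\cite{MH}. Related results for bipartite channels, under different free operations, appear in Ref.~\cite{BD}.

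In this paper, we prove Theorems~2--4 of Ref.~\cite{JGW} (October 2026 version, whose numbering we keep) without any of these ingredients. As there, all spaces are finite dimensional; no rank or commutation condition is placed on the states. The argument has three steps.

First, the batteries can be removed once and for all, for every conversion task (Proposition~\ref{prop:battery}). Second, a single test-and-prepare map (Lemma~\ref{lem:map}) serves as the optimal scheme for formation, for extraction, and asymptotically for general conversion. Third, three typical projectors produce both a test and a smoothed state (Lemma~\ref{lem:typical}). Since the projectors for the system and the memory act on separate tensor factors, the smoothed state automatically obeys the marginal constraint that feedback imposes. Testing the input and preparing the output proves the asymptotic achievability. Smoothing the input and testing the output proves the strong converse. All proofs are given in full in Appendices~A--E.

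Each step builds on earlier ideas. Replacing a battery by an inequality for a trace-nonincreasing map is due, in the absence of a memory, to Faist \emph{et al.}~\cite{FDOR} and Faist and Renner~\cite{FR}. We adapt it to feedback by using the completely positive order. Steering a purification, and restoring equilibrium with the unoccupied battery levels, come from the formation scheme of Ref.~\cite{JGW}, which follows Ref.~\cite{GWBG}. Test-and-prepare maps are standard for pairs of states~\cite{BST,WW}. Typical projectors were used by Bjelakovi\'c and Siegmund-Schultze~\cite{BS} to prove the quantum Stein's lemma, and our test is a fixed-state analogue of the conditional and relative typical operators of Faist, Berta, and Brand\~ao~\cite{FBB}. The contribution here is to combine these ideas so that the theory of GMIs is no longer needed.

\head{Framework}We recall the setting of Ref.~\cite{JGW}. A system $S$ with Hamiltonian $\hat H_S$ has the Gibbs state $\gamma_S=e^{-\beta\hat H_S}/\tr[e^{-\beta\hat H_S}]$, where $0<\beta<\infty$. The controller holds a memory $M$, and the pair $(\rho_{SM},\gamma_S)$ specifies their joint state. Primes mark the output of a process. A \emph{quantum-feedback-assisted Gibbs-preserving operation (QFGO)} is a composition $\ch F_{SL\to S'}\circ\ch E_{M\to LM'}$ of two channels, joined by a quantum link $L$, such that
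\begin{equation}
\ch F_{SL\to S'}[\gamma_S\otimes(\cdot)_L]=\gamma'_{S'}\,\tr_L[\cdot]. \label{eq:kelvin}
\end{equation}

We call an operator $\Lambda$ a \emph{test} if $0\le\Lambda\le\1$. Errors are measured by the generalized trace distance. For a subnormalized state $\tau$ and a normalized state $\rho$, it equals
\begin{equation}
\delta(\tau,\rho):=\tfrac12\bigl(\lVert\rho-\tau\rVert_1+\tr[\rho-\tau]\bigr)=\max_{0\le\Lambda\le\1}\tr[\Lambda(\rho-\tau)], \label{eq:distance}
\end{equation}
both expressions being the trace of the positive part of $\rho-\tau$. In particular, $\delta(\tau,\rho)$ cannot grow when $\tau$ increases in the operator order.

Work is stored in batteries $S_0$ and $S_1$, whose Gibbs states are maximally mixed. The \emph{single-shot work cost} is
\begin{equation}
W^\varepsilon\bigl((\rho_{SM},\gamma_S)\to(\rho'_{S'M'},\gamma'_{S'})\bigr):=\beta^{-1}\inf\Bigl\{\ln\tfrac{|S_0|}{|S_1|}\colon\delta\bigl(\ch N[\zero_{S_0}\otimes\rho_{SM}],\,\zero_{S_1}\otimes\rho'_{S'M'}\bigr)\le\varepsilon\Bigr\}, \label{eq:work}
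\end{equation}
where the infimum runs over both batteries and all QFGOs $\ch N_{S_0SM\to S_1S'M'}$. We write $(1,1)$ for the state of a one-dimensional system and memory.

For linear maps, $\ch A\preceq\ch B$ means that $\ch B-\ch A$ is completely positive. This order is preserved by composing or tensoring with a completely positive map. The following notion describes the part of a QFGO in which both batteries are found in the state $\zero$.

\begin{definition}[Branch]
A \emph{branch of weight} $r>0$ is a map $\ch T=\ch G_{SL\to S'}\circ\ch E_{M\to LM'}$, where $\ch E$ is a channel and $\ch G$ is completely positive and trace nonincreasing, with
\begin{equation}
\ch G[\gamma_S\otimes(\cdot)_L]\preceq r\,\gamma'_{S'}\,\tr_L[\cdot]. \label{eq:branch}
\end{equation}
\end{definition}

\begin{proposition}[Work cost without batteries]
\label{prop:battery}
For all $\varepsilon\in[0,1]$ and all initial and target states,
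\begin{equation}
W^\varepsilon\bigl((\rho_{SM},\gamma_S)\to(\rho'_{S'M'},\gamma'_{S'})\bigr)=\beta^{-1}\inf\bigl\{\ln r\colon\ch T\text{ is a branch of weight }r,\;\delta(\ch T[\rho_{SM}],\rho'_{S'M'})\le\varepsilon\bigr\}.
\end{equation}
\end{proposition}

The proof is in Appendix~A. Now let $\ch T=\ch G\circ\ch E$ be a branch of weight $r$, let $\sigma_M$ be a state, and put $\sigma'_{M'}:=\tr_L[\ch E[\sigma_M]]$, which is again a state. Applying Eq.~\eqref{eq:branch} and $\tr\circ\ch G\preceq\tr$ to $\ch E[\sigma_M]$ gives, respectively,
\begin{equation}
\ch T[\gamma_S\otimes\sigma_M]\le r\,\gamma'_{S'}\otimes\sigma'_{M'},\qquad\tr_{S'}\bigl[\ch T[\gamma_S\otimes\sigma_M]\bigr]\le\sigma'_{M'}. \label{eq:key}
\end{equation}
These two inequalities drive the optimality proofs of all three theorems.

\head{Work of formation}The cost of creating a state from nothing is $W_{\rm form}^\varepsilon(\rho_{SM},\gamma_S):=W^\varepsilon((1,1)\to(\rho_{SM},\gamma_S))$. The relevant quantities are the Umegaki GMI and the smoothed max-GMI,
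\begin{align}
I(\rho_{SM}\|\gamma_S)&:=\tr[\rho_{SM}\ln\rho_{SM}]-\tr[\rho_S\ln\gamma_S]-\tr[\rho_M\ln\rho_M], \label{eq:umegaki}\\
I_{\max}^{\uparrow,\varepsilon}(\rho_{SM}\|\gamma_S)&:=\inf\bigl\{\ln t\colon\tau_{SM}\le t\,\gamma_S\otimes\sigma_M,\;\tau_M\le\sigma_M,\;\delta(\tau_{SM},\rho_{SM})\le\varepsilon\bigr\}, \label{eq:max}
\end{align}
where $t>0$, $\tau_{SM}$ is a subnormalized state, and $\sigma_M$ is a state.

\begin{theorem}[\cite{JGW}]
\label{thm:formation}
Every state $(\rho_{SM},\gamma_S)$ satisfies
\begin{align}
W_{\rm form}^\varepsilon(\rho_{SM},\gamma_S)&=\beta^{-1}I_{\max}^{\uparrow,\varepsilon}(\rho_{SM}\|\gamma_S)&&\forall\varepsilon\in[0,1], \label{eq:form}\\
\lim_{n\to\infty}\tfrac1nW_{\rm form}^\varepsilon(\rho_{SM}^{\otimes n},\gamma_S^{\otimes n})&=\beta^{-1}I(\rho_{SM}\|\gamma_S)&&\forall\varepsilon\in(0,1). \label{eq:form-limit}
\end{align}
\end{theorem}

The two operator constraints in Eq.~\eqref{eq:max} are exactly Eq.~\eqref{eq:key} for a trivial input. Appendix~B shows that nothing else restricts the output of a branch, and Appendix~C deduces Eq.~\eqref{eq:form}.

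\head{Extractable work}The work gained by consuming a state is $W_{\rm extr}^\varepsilon(\rho_{SM},\gamma_S):=-W^\varepsilon((\rho_{SM},\gamma_S)\to(1,1))$. The relevant quantity is now the smoothed min-GMI,
\begin{equation}
I_{\min}^{\downarrow,\varepsilon}(\rho_{SM}\|\gamma_S):=\sup\bigl\{-\ln\lVert\tr_S[\Lambda_{SM}\gamma_S]\rVert_\infty\colon0\le\Lambda_{SM}\le\1,\;\tr[\Lambda_{SM}\rho_{SM}]\ge1-\varepsilon\bigr\}. \label{eq:min}
\end{equation}

\begin{theorem}[\cite{JGW}]
\label{thm:extraction}
Every state $(\rho_{SM},\gamma_S)$ satisfies
\begin{align}
W_{\rm extr}^\varepsilon(\rho_{SM},\gamma_S)&=\beta^{-1}I_{\min}^{\downarrow,\varepsilon}(\rho_{SM}\|\gamma_S)&&\forall\varepsilon\in[0,1], \label{eq:extr}\\
\lim_{n\to\infty}\tfrac1nW_{\rm extr}^\varepsilon(\rho_{SM}^{\otimes n},\gamma_S^{\otimes n})&=\beta^{-1}I(\rho_{SM}\|\gamma_S)&&\forall\varepsilon\in(0,1). \label{eq:extr-limit}
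\end{align}
\end{theorem}

A branch with trivial output is simply a test, and its best weight is the operator norm in Eq.~\eqref{eq:min}. This gives Eq.~\eqref{eq:extr}; see Appendix~C.

\head{Second law with quantum feedback}For general conversions we obtain the asymptotic cost together with a bound on the rate of convergence.

\begin{theorem}[\cite{JGW}, with an error term]
\label{thm:asymptotic}
Fix $\varepsilon\in(0,1)$ and two states $(\rho_{SM},\gamma_S)$ and $(\rho'_{S'M'},\gamma'_{S'})$. Then
\begin{equation}
W^\varepsilon\bigl((\rho_{SM}^{\otimes n},\gamma_S^{\otimes n})\to(\rho_{S'M'}^{\prime\,\otimes n},\gamma_{S'}^{\prime\,\otimes n})\bigr)=n\beta^{-1}\bigl(I(\rho'_{S'M'}\|\gamma'_{S'})-I(\rho_{SM}\|\gamma_S)\bigr)+O(\sqrt n), \label{eq:asymptotic}
\end{equation}
where the implied constant depends only on $\beta$, $\varepsilon$, and the two states.
\end{theorem}

The proof is in Appendices~D and E. Choosing $(1,1)$ as the initial state gives Eq.~\eqref{eq:form-limit}, and choosing it as the target gives Eq.~\eqref{eq:extr-limit}.

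To recover the thermodynamic form, let $F(S|M)_\rho:=\tr[\hat H_S\rho_S]-\beta^{-1}H(S|M)_\rho$ be the conditional free energy~\cite{Bera}, with $H(S|M)_\rho$ the conditional von Neumann entropy, and let $F(S)_\gamma:=-\beta^{-1}\ln\tr[e^{-\beta\hat H_S}]$. Inserting the Gibbs state into Eq.~\eqref{eq:umegaki} gives $\beta^{-1}I(\rho_{SM}\|\gamma_S)=F(S|M)_\rho-F(S)_\gamma$. The cost per copy therefore tends to
\begin{equation}
\bigl(F(S'|M')_{\rho'}-F(S')_{\gamma'}\bigr)-\bigl(F(S|M)_\rho-F(S)_\gamma\bigr),
\end{equation}
which is the generalized second law of Ref.~\cite{JGW}.

\head{Discussion}We have derived the three main theorems of Ref.~\cite{JGW} directly from the definition of a QFGO. The logical order is thereby reversed: the equipartition properties of the two smoothed GMIs, previously inputs, now follow by comparing the two statements in Theorem~\ref{thm:formation} and in Theorem~\ref{thm:extraction}. Proposition~\ref{prop:battery} also gives an exact variational formula for the single-shot cost of a general conversion. We have not reproved the auxiliary results of Ref.~\cite{JGW}, such as the covariance characterization and the R\'enyi bounds, since the main theorems turn out not to need them.

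Two limitations remain. The constant that Chebyshev's inequality supplies in Eq.~\eqref{eq:asymptotic} is crude, and we do not identify the second-order term. Moreover, achievability is shown only under QFGOs, so the question of more restrictive operations raised in Ref.~\cite{JGW} is untouched.

\begin{thebibliography}{99}
\bibitem{SU} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{100}, 080403 (2008).
\bibitem{PHS} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Nat. Phys. \textbf{11}, 131 (2015).
\bibitem{JGW} K. Ji, G. Gour, and M. M. Wilde, \emph{Fundamental limits for thermodynamic control with quantum feedback}, arXiv:2503.09012 (version of October 2026).
\bibitem{JGW2} K. Ji, G. Gour, and M. M. Wilde, \emph{Quantum conditional relative majorization and generalized mutual informations}, as cited in Ref.~\cite{JGW}.
\bibitem{HT} M. Hayashi and M. Tomamichel, J. Math. Phys. \textbf{57}, 102201 (2016).
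\bibitem{WW} X. Wang and M. M. Wilde, Phys. Rev. Research \textbf{1}, 033170 (2019).
\bibitem{MH} M. Mosonyi and F. Hiai, IEEE Trans. Inf. Theory \textbf{57}, 2474 (2011).
\bibitem{BD} H. Badhani and S. Das, \emph{Conditional channel entropy sets fundamental limits on thermodynamic quantum information processing}, arXiv:2604.01217.
\bibitem{FDOR} P. Faist, F. Dupuis, J. Oppenheim, and R. Renner, \emph{The minimal work cost of information processing}, arXiv:1211.1037.
\bibitem{FR} P. Faist and R. Renner, \emph{Fundamental work cost of quantum processes}, arXiv:1709.00506.
\bibitem{GWBG} G. Gour, M. M. Wilde, S. Brandsen, and I. J. Geng, \emph{Inevitability of knowing less than nothing}, arXiv:2208.14424.
\bibitem{BST} F. Buscemi, D. Sutter, and M. Tomamichel, Quantum \textbf{3}, 209 (2019).
\bibitem{BS} I. Bjelakovi\'c and R. Siegmund-Schultze, \emph{Quantum Stein's lemma revisited, inequalities for quantum entropies, and a concavity theorem of Lieb}, arXiv:quant-ph/0307170.
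\bibitem{FBB} P. Faist, M. Berta, and F. G. S. L. Brand\~ao, \emph{Thermodynamic implementations of quantum processes}, arXiv:1911.05563.
\bibitem{Bera} M. N. Bera, A. Riera, M. Lewenstein, and A. Winter, Nat. Commun. \textbf{8}, 2180 (2017).
\bibitem{Choi} M.-D. Choi, Linear Algebra Appl. \textbf{10}, 285 (1975).
\bibitem{Winter} A. Winter, IEEE Trans. Inf. Theory \textbf{45}, 2481 (1999).
\end{thebibliography}

\begin{center}
\textbf{\large Appendices}
\end{center}

\head{Appendix~A: Removing the batteries}We prove Proposition~\ref{prop:battery}. Write $d_0=|S_0|$ and $d_1=|S_1|$, and let $\pi:=(\1_{S_1}/d_1)\otimes\gamma'_{S'}$ be the Gibbs state of $S_1S'$.

\begin{proof}[Proof of achievability]
Let $\ch T=\ch G\circ\ch E$ be a branch of weight $r$ with $\delta(\ch T[\rho],\rho')\le\varepsilon$. Take any $d_1$ and set $d_0:=\lceil rd_1\rceil+1\ge2$. Complete $\ch G$ to a channel $\ch A_{SL\to S_1S'}$ that outputs $\pi$ upon failure:
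\begin{equation}
\ch A[X]:=\zero_{S_1}\otimes\ch G[X]+\bigl(\tr[X]-\tr[\ch G[X]]\bigr)\pi.
\end{equation}
It follows from Eq.~\eqref{eq:branch} and $\zero_{S_1}\otimes\gamma'\le d_1\pi$ that $\ch A[\gamma\otimes(\cdot)]\preceq(rd_1+1)\,\pi\,\tr_L\preceq d_0\,\pi\,\tr_L$. Hence
\begin{equation}
\ch B_{L\to S_1S'}:=\frac{d_0\,\pi\,\tr_L-\ch A[\gamma\otimes(\cdot)]}{d_0-1}
\end{equation}
is a channel. Let $\ch F$ measure $S_0$ in the computational basis, apply $\ch A$ if the outcome is $0$, and otherwise discard $S$ and apply $\ch B$. Then
\begin{equation}
\ch F\bigl[\tfrac{\1_{S_0}}{d_0}\otimes\gamma\otimes(\cdot)\bigr]=\tfrac1{d_0}\ch A[\gamma\otimes(\cdot)]+\tfrac{d_0-1}{d_0}\ch B=\pi\,\tr_L,
\end{equation}
so $\ch F\circ\ch E$ is a QFGO. On the input $\zero_{S_0}\otimes\rho$, it outputs $\ch A[\ch E[\rho]]\ge\zero_{S_1}\otimes\ch T[\rho]$. By Eq.~\eqref{eq:distance}, its error is at most $\delta(\ch T[\rho],\rho')\le\varepsilon$. Since $d_0/d_1\to r$ as $d_1\to\infty$, we obtain $\beta W^\varepsilon\le\ln r$.
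\end{proof}

\begin{proof}[Proof of optimality]
Let $\ch F\circ\ch E$ be a QFGO that is feasible in Eq.~\eqref{eq:work}, and define the completely positive, trace-nonincreasing map
\begin{equation}
\ch G[X]:=\langle0|_{S_1}\ch F[\zero_{S_0}\otimes X]\,|0\rangle_{S_1}.
\end{equation}
By Eq.~\eqref{eq:kelvin}, $\ch F[\zero_{S_0}\otimes\gamma\otimes(\cdot)]\preceq\ch F[\1_{S_0}\otimes\gamma\otimes(\cdot)]=d_0\,\pi\,\tr_L$. Taking the $|0\rangle_{S_1}$ block of both sides shows that $\ch T:=\ch G\circ\ch E$ is a branch of weight $d_0/d_1$. Restricting Eq.~\eqref{eq:distance} to tests of the form $\zero_{S_1}\otimes\Lambda$ shows that $\delta(\ch T[\rho],\rho')\le\varepsilon$.
\end{proof}

\head{Appendix~B: The test-and-prepare branch}We use Choi's theorem~\cite{Choi} in its standard form. The assignment $\ch C\mapsto\sum_{i,j}\ch C[|i\rangle\!\langle j|]\otimes|i\rangle\!\langle j|$ is a linear bijection from maps to operators, and $\ch C$ is completely positive exactly when its image is positive semidefinite.

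\begin{lemma}
\label{lem:map}
Let $s,t>0$. Suppose that a test $\Lambda_{SM}$, an operator $\tau_{S'M'}\ge0$, and a state $\sigma_{M'}$ satisfy
\begin{equation}
\tr_S[\Lambda\gamma_S]\le s\1_M,\qquad\tau\le t\,\gamma'_{S'}\otimes\sigma,\qquad\tr_{S'}[\tau]\le\sigma.
\end{equation}
Then $X\mapsto\tr[\Lambda X]\,\tau$ is a branch of weight $st$.
\end{lemma}

\begin{proof}
Write $\sigma=\sum_ip_i|i\rangle\!\langle i|$ with all $p_i>0$, and let $\phi_{RM'}$ be the pure state with vector $\sum_i\sqrt{p_i}\,|i\rangle_R|i\rangle_{M'}$, where $|R|=\operatorname{rank}\sigma$. The assignment $\ch C\mapsto\ch C[\phi]$ is that of Choi followed by conjugation with $\sigma^{1/2}$, which is invertible on the support of $\sigma$. Thus $\ch C\preceq\ch D$ if and only if $\ch C[\phi]\le\ch D[\phi]$.

Since $\tau$ is supported on $S'\otimes\operatorname{supp}\sigma$, there is a completely positive $\ch C_{R\to S'}$ with $\ch C[\phi]=\tau$. As $\tr_R[\phi]=\sigma$, the hypotheses on $\tau$ become
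\begin{equation}
\ch C\preceq t\,\gamma'\,\tr_R,\qquad\tr_{S'}\circ\,\ch C\preceq\tr_R.
\end{equation}
Take the link $L=MR$, and put $\ch E[\cdot]:=(\cdot)_M\otimes\phi_{RM'}$ and $\ch G:=\tr_{SM}[\Lambda(\cdot)]\otimes\ch C$. Then $\ch G$ is completely positive and trace nonincreasing, and $\ch G[\ch E[X]]=\tr[\Lambda X]\,\tau$. Finally,
\begin{equation*}
\ch G[\gamma\otimes(\cdot)]=\tr_M\bigl[\tr_S[\Lambda\gamma](\cdot)\bigr]\otimes\ch C\preceq st\,\gamma'\,\tr_{MR}.\qedhere
\end{equation*}
\end{proof}

\head{Appendix~C: Single-shot formulas}By Proposition~\ref{prop:battery}, it suffices to match branches with the feasible points of Eqs.~\eqref{eq:max} and \eqref{eq:min}. For $\varepsilon=1$, the same arguments show that both sides of each formula are infinite, with the same sign.

\begin{proof}[Proof of Eq.~\eqref{eq:form}]
Here the input is trivial. If $(t,\tau,\sigma)$ is feasible in Eq.~\eqref{eq:max}, then Lemma~\ref{lem:map} with $\Lambda=s=1$ gives a branch of weight $t$ that outputs $\tau$. Conversely, let $\ch T$ be a branch of weight $r$ with error at most $\varepsilon$. By Eq.~\eqref{eq:key}, the triple $(r,\ch T[1],\sigma')$ is feasible in Eq.~\eqref{eq:max}.
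\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:extr}]
Here the output is trivial, so every branch has the form $\tr[\Lambda(\cdot)]$ for a test $\Lambda$, and its error is $1-\tr[\Lambda\rho]$. By Lemma~\ref{lem:map} with $\tau=\sigma=t=1$, every test defines a branch of any weight $s>\lVert\tr_S[\Lambda\gamma]\rVert_\infty$. Conversely, if this branch has weight $r$, then Eq.~\eqref{eq:key} gives $\tr[\Lambda(\gamma\otimes\sigma_M)]\le r$ for every state $\sigma_M$. This says that $\lVert\tr_S[\Lambda\gamma]\rVert_\infty\le r$.
\end{proof}

\head{Appendix~D: A typical test and a typical state}For a state $(\rho_{SM},\gamma_S)$, abbreviate $\mu:=\rho_M$ and $I:=I(\rho_{SM}\|\gamma_S)$, and write $\omega_n:=\omega^{\otimes n}$ for $\omega\in\{\rho,\gamma,\mu\}$.

\begin{lemma}
\label{lem:typical}
For every $\eta\in(0,1)$ there is a constant $c$ such that, for every $n$, there exist a test $\Lambda$ and a subnormalized state $\tau$ on $S^nM^n$ with
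\begin{gather}
\tr_{S^n}[\Lambda\gamma_n]\le e^{-nI+c\sqrt n}\,\1,\qquad\tr[\Lambda\rho_n]\ge1-\eta, \label{eq:test}\\
\tau\le e^{nI+c\sqrt n}\,\gamma_n\otimes\mu_n,\qquad\tr_{S^n}[\tau]\le\mu_n,\qquad\delta(\tau,\rho_n)\le\eta. \label{eq:state}
\end{gather}
\end{lemma}

\begin{proof}
For $\omega\in\{\rho,\gamma,\mu\}$, measure $\rho_{SM}$ in an eigenbasis of $\omega$, on the subsystem where $\omega$ acts. The eigenvalue $\lambda$ obtained is almost surely nonzero, so $-\ln\lambda$ has finite variance. Its mean is $h_\omega:=-\tr[\rho\ln\omega]$, and $I=h_\gamma+h_\mu-h_\rho$.

Let $b:=e^{a\sqrt n}$, and let $P_\omega$ be the spectral projector of $\omega_n$ for the interval $[b^{-1}e^{-nh_\omega},\,be^{-nh_\omega}]$. By Chebyshev's inequality, we can choose $a>0$, independently of $n$, so that $\tr[(\1-P_\omega)\rho_n]\le(\eta/6)^2$ for all three $\omega$. By construction,
\begin{equation}
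P_\omega\le be^{nh_\omega}\omega_n,\qquad P_\omega\omega_nP_\omega\le be^{-nh_\omega}\1,\qquad P_\omega\omega_nP_\omega\le\omega_n. \label{eq:flat}
\end{equation}
Set $c:=3a$ and
\begin{equation}
Q:=P_\gamma\otimes P_\mu,\qquad\Lambda:=QP_\rho Q,\qquad\tau:=QP_\rho\rho_nP_\rho Q.
\end{equation}

\emph{Operator bounds.} It follows from Eq.~\eqref{eq:flat} that $\tau\le be^{-nh_\rho}Q\le b^3e^{nI}\gamma_n\otimes\mu_n$, and also that
\begin{equation}
\tau\le Q\rho_nQ,\qquad\Lambda\le be^{nh_\rho}Q\rho_nQ. \label{eq:dominate}
\end{equation}
For positive semidefinite $A$ on $S^n$ and $X$ on $S^nM^n$, the operator $\tr_{S^n}[AX]=\tr_{S^n}[A^{1/2}XA^{1/2}]$ is positive semidefinite. It is therefore monotone in both $A$ and $X$. Since $Q$ is a tensor product,
\begin{equation}
\tr_{S^n}[A\,Q\rho_nQ]=P_\mu\tr_{S^n}[P_\gamma AP_\gamma\,\rho_n]P_\mu\le\lVert P_\gamma AP_\gamma\rVert_\infty\,P_\mu\mu_nP_\mu. \label{eq:partial}
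\end{equation}
Combine this with Eqs.~\eqref{eq:flat} and \eqref{eq:dominate}. The choice $A=\1$ gives $\tr_{S^n}[\tau]\le\mu_n$. The choice $A=\gamma_n$ gives
\begin{equation}
\tr_{S^n}[\Lambda\gamma_n]\le be^{nh_\rho}\cdot be^{-nh_\gamma}\cdot be^{-nh_\mu}\,\1=b^3e^{-nI}\,\1.
\end{equation}

\emph{Error bounds.} This is a gentle-measurement estimate~\cite{Winter}. Let $K=P_1P_2P_3$ be the product of the three projectors in any order. From $\1-K=(\1-P_1)+P_1(\1-P_2)+P_1P_2(\1-P_3)$, we get $\lVert(\1-K)\rho_n^{1/2}\rVert_2\le\eta/2$ in the Hilbert--Schmidt norm. For every test $Y$, it follows that
\begin{equation}
\tr[Y(\rho_n-K\rho_nK^\dagger)]=\lVert Y^{1/2}\rho_n^{1/2}\rVert_2^2-\lVert Y^{1/2}K\rho_n^{1/2}\rVert_2^2\le\eta,
\end{equation}
because the two norms are at most $1$ and differ by at most $\eta/2$. Taking $K=QP_\rho$ gives $\delta(\tau,\rho_n)\le\eta$. Taking $K=P_\rho Q$ and $Y=\1$ gives $\tr[\Lambda\rho_n]\ge1-\eta$.
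\end{proof}

\head{Appendix~E: Asymptotic conversion}We prove Theorem~\ref{thm:asymptotic}. Denote the left-hand side of Eq.~\eqref{eq:asymptotic} by $W_n$, and fix $\eta$ with $0<2\eta<\min\{\varepsilon,1-\varepsilon\}$. Lemma~\ref{lem:typical} provides $(\Lambda,\tau)$ for the initial state and $(\Lambda',\tau')$ for the target state, whose GMI we denote by $I'$. Let $c$ be the larger of the two constants.

\begin{proof}[Proof of achievability]
By Lemma~\ref{lem:map} and Eqs.~\eqref{eq:test} and \eqref{eq:state}, the map $X\mapsto\tr[\Lambda X]\,\tau'$ is a branch of weight $e^{n(I'-I)+2c\sqrt n}$. It sends $\rho_n$ to $p\tau'$ with $p\ge1-\eta$. By Eq.~\eqref{eq:distance}, $\delta(p\tau',\rho'_n)\le\delta(\tau',\rho'_n)+1-p\le2\eta\le\varepsilon$. Proposition~\ref{prop:battery} then gives
\begin{equation*}
\beta W_n\le n(I'-I)+2c\sqrt n.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of optimality]
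Let $\ch T$ be a branch of weight $r$ with $\delta(\ch T[\rho_n],\rho'_n)\le\varepsilon$. Then
\begin{align}
1-\varepsilon-2\eta&\le\tr\bigl[\Lambda'\ch T[\rho_n]\bigr]-\eta \label{pf:1}\\
&\le\tr\bigl[\Lambda'\ch T[\tau]\bigr] \label{pf:2}\\
&\le e^{nI+c\sqrt n}\,\tr\bigl[\Lambda'\ch T[\gamma_n\otimes\mu_n]\bigr] \label{pf:3}\\
&\le r\,e^{nI+c\sqrt n}\,\tr[\Lambda'(\gamma'_n\otimes\sigma')] \label{pf:4}\\
&\le r\,e^{n(I-I')+2c\sqrt n}. \label{pf:5}
\end{align}
Here Eq.~\eqref{pf:1} uses Eq.~\eqref{eq:distance} and $\tr[\Lambda'\rho'_n]\ge1-\eta$; Eq.~\eqref{pf:2} uses $\delta(\tau,\rho_n)\le\eta$ and the fact that $\ch T^\dagger[\Lambda']$ is a test; Eq.~\eqref{pf:3} uses Eq.~\eqref{eq:state}; Eq.~\eqref{pf:4} holds for some state $\sigma'$ by Eq.~\eqref{eq:key}; and Eq.~\eqref{pf:5} uses Eq.~\eqref{eq:test} for the target state. Proposition~\ref{prop:battery} now gives
\begin{equation*}
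\beta W_n\ge n(I'-I)-2c\sqrt n+\ln(1-\varepsilon-2\eta).
\end{equation*}
Together with the upper bound, this proves Eq.~\eqref{eq:asymptotic}.
\end{proof}

\end{document}
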